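# A HELLY-TYPE MINIMAX THEOREM FOR QUASICONVEX FUNCTIONS ON FINITE-DIMENSIONAL CONVEX SETS

Claude

*Autonomous unpublished manuscript*

Topological minimax theorems obtain the equality $\inf_C\sup_D F=\sup_D\inf_C F$ from connectedness properties of the sets

$$C_\alpha(y)=\{x\in C: F(x,y)<\alpha\},\qquad D_\alpha(X)=\{y\in D: F(x,y)\ge\alpha\ \text{ for all } x\in X\}.$$

The general minimax theorem of Tuy [12, Theorem 6], like König's later theorem [4], is proved by induction on the number of points of $X$. Its hypothesis therefore concerns finite sets $X$ of every size. Ricceri [5] showed that one-point sets suffice when $C$ is a real interval, but this fails in the plane.

Our purpose is to prove that a bounded number of points suffices in every finite dimension. Let $C$ be convex of dimension $n$ and $D$ compact, and let $F$ be quasiconvex in $x$ and upper semicontinuous in $y$. Then it is enough that $D_\alpha(X)$ be connected for $|X|\le 2^{n-1}$. As in [12], $F$ may be upper or lower semicontinuous in $x$. In the lower semicontinuous case we also require the non-empty sets $C_\alpha(y)$ to have interior points. Without this requirement, or without convexity, no bound exists even for $n=2$.

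Section 1 shows how a few points disconnect a compact family of convex sets. Section 2 derives the minimax theorem and compares it with earlier results. In section 3 we prove that $2^{n-1}$ is the best possible number for $n\le3$, and that the best number is always at least $\exp(\sqrt{n-1}/45)$, so that no polynomial bound holds. Its exact value for $n\ge4$ is left open.

## 1. DISCONNECTING A COMPACT FAMILY OF CONVEX SETS BY FEW POINTS

Throughout, compact spaces are Hausdorff and the empty set counts as connected.

Let $L$ be a Euclidean affine space of dimension $n\ge1$ and $E$ a non-empty compact space. A *convex system* in $L$ is a family $(K_y)_{y\in E}$ of non-empty open convex subsets of $L$, with bounded union, such that $\{y:x\in K_y\}$ is open for every $x\in L$. For $A\subset L$ put

$$E(A)=\{y\in E:K_y\cap A=\varnothing\}.$$

This set is closed. Each point of $K_y$ is interior to a simplex with vertices in $K_y$, so the graph $\{(x,y):x\in K_y\}$ is open. For continuous $\psi$, the function $y\mapsto\inf_{K_y}\psi$ is upper semicontinuous and attains its maximum.

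The first lemma replaces a half-space by finitely many points.

**LEMMA 1.** *Let $(K_y)$ be a convex system in $L$, $t$ a non-constant affine function, and $\theta>0$. Let $U\subset E$ be open, with $\varnothing\ne E(\{t\le0\})\subset U$. Then there exist a set $X\subset\{t>-\theta\}\cap\bigcup_yK_y$ with $|X|\le2^{n-1}$ and a non-empty set $G\subset U$ which is open and closed in $E(X)$.*

*Proof.* Points lying in no $K_y$ can always be removed from $X$ without changing $E(X)$. We use induction on $n$.

For $n=1$, let $m=\max_y\inf_{K_y}t\ge0$ and $X=\{t=m\}$. If $y\in E(X)$, then $K_y$ meets exactly one of the half-lines $\{t>m\}$, $\{t<m\}$. Both alternatives are open conditions, and the first defines $G$.

Let $n\ge2$. We first replace the half-space by halves of two hyperplanes, and then apply the inductive hypothesis in each hyperplane.

I. Take an affine function $s$ whose linear part is independent of that of $t$, and $R>0$ with $|s|\le R$ on all $K_y$. As $c\downarrow0$, the compact sets $E(\{t\le-c\})$ decrease to $E(\{t\le0\})$, since the $K_y$ are open. So we can fix $\eta>0$ such that

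$$\eta R^2<\theta,\qquad E(\{t\le-\eta R^2\})\subset U.$$

Put $\psi=t+\eta s^2$ and $m=\max_y\inf_{K_y}\psi\ge0$. Let the maximum be attained at $y_0$, and let $u_0$ minimize $\psi$ on $\overline{K_{y_0}}$. Define

$$\sigma=s-s(u_0),\qquad \tau=\psi-m-\eta\sigma^2 .$$

Then $\tau(u)=\langle\nabla\psi(u_0),u-u_0\rangle$, and the linear parts of $\sigma,\tau$ are independent. By the minimality of $u_0$, we have $\tau>0$ on the open convex set $K_{y_0}$.

The closed sets $E^+=E(\{\tau\le0\})$ and $E^-=E(\{\tau\ge0\})$ are disjoint, and $y_0\in E^+$. If $y\in E^+$, then $\psi>0$ on $K_y$, hence $t>-\eta R^2$ on $K_y$. Thus $E^+\subset U$, and there is an open set $V$ with

$$E^+\subset V\subset\overline V\subset U\setminus E^- .$$

For $\varepsilon>0$ consider the affine functions

$$\ell_\pm=\tau\pm2\eta\varepsilon\sigma-2\eta\varepsilon^2=\psi-m-\eta\varepsilon^2-\eta(\sigma\mp\varepsilon)^2, \tag{1.1}$$

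the hyperplanes $L_\pm=\{\ell_\pm=0\}$, and their halves $\Sigma_\pm=L_\pm\cap\{\pm\sigma\ge\varepsilon\}$. We have

$$\Sigma_+\cup\Sigma_-=\{|\sigma|\ge\varepsilon,\ \tau=-2\eta\varepsilon(|\sigma|-\varepsilon)\}. \tag{1.2}$$

In particular $y_0\in E(\Sigma_+\cup\Sigma_-)$. We claim that for small $\varepsilon$:

(i) if $y\in\overline V$, then $K_y$ meets both $L_+$ and $L_-$;

(ii) if $y\in\partial V$, then $K_y$ meets $\Sigma_+\cup\Sigma_-$.

Every $K_y$ has a point with $\psi<m+\eta\varepsilon^2$, and there $\ell_\pm<0$ by (1.1). If $y\in\overline V$, then $y\notin E^-$, so $K_y$ also has a point with $\tau>0$. There $\ell_\pm>0$ for small $\varepsilon$. By compactness, finitely many points of the second kind serve all $y\in\overline V$. This gives (i).

If $y\in\partial V$, then $y\notin E^+\cup E^-$, so $K_y$ contains a point with $\tau=0$ and $\sigma\ne0$. The distance from this point to the set (1.2) tends to $0$ with $\varepsilon$. Since the graph is open and $\partial V$ is compact, (ii) follows. Fix such an $\varepsilon$.

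II. Let $E_1=\overline V\cap E(\Sigma_-)$. By (i), the sets $K_y\cap L_+$, $y\in E_1$, form a convex system in $L_+$. The set $E_1\cap E(\Sigma_+)$ contains $y_0$, and by (ii) it lies in $V$. The inductive hypothesis gives $X_+\subset L_+$ with $|X_+|\le2^{n-2}$, and a non-empty $G_1\subset V$ which is open and closed in $E_1\cap E(X_+)$.

Choose an open set $W\supset G_1$ whose closure lies in $V$ and misses the closed set $(E_1\cap E(X_+))\setminus G_1$. Let $E_2=\overline W\cap E(X_+)$. The sets $K_y\cap L_-$, $y\in E_2$, form a convex system in $L_-$, and

$$E_2\cap E(\Sigma_-)=G_1\subset W.$$

The inductive hypothesis now gives $X_-\subset L_-$ with $|X_-|\le2^{n-2}$, and a non-empty $G\subset W$ which is open and closed in $\overline W\cap E(X)$, where $X=X_+\cup X_-$. Since $W$ is open, $G$ is open and closed in $E(X)$.

Finally, (1.1) gives $\psi>0$ on $L_+\cup L_-$. Hence $t>-\eta R^2>-\theta$ on $X$. ∎

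**THEOREM 1.** *Let $(K_y)_{y\in E}$ be a convex system in $R^n$ with $\bigcap_y\overline{K_y}=\varnothing$, and let $\Omega$ be an open convex set containing all $K_y$. Then there exist $X\subset\Omega$ with $1\le|X|\le2^{n-1}$, and points $y',y''$ in different components of $E(X)$, such that $X$ misses $\overline{K_{y'}}\cup\overline{K_{y''}}$.*

*Proof.* By compactness there are members $K_1,\dots,K_p$ of the system and $\delta>0$ such that their open $\delta$-neighbourhoods $N_1,\dots,N_p$ have no common point. Put $\Omega_0=\Omega$ and $\Omega_i=\Omega_{i-1}\cap N_i$. Let $i\ge1$ be the first index for which $\Omega_i$ misses some member $K$. Then $\Omega_{i-1}$ meets all members, and the traces of $K$ and $K_i$ on $\Omega_{i-1}$ are at distance at least $\delta$.

It suffices to prove the theorem for $\Omega_{i-1}$ and the system of traces on it, because a point of this open set belongs to $K_y$ (or to its closure) exactly when it belongs to the trace (or to its closure). So we may assume that there are $y_1,y''\in E$ and an affine function $t$ with

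$$t>0\ \text{ on }K_{y_1},\qquad t<-2\ \text{ on }K_{y''}.$$

If $y_1,y''$ lie in different components of $E$, take $y'=y_1$ and let $X$ be one point of $\Omega$ with $t=-1$. Otherwise replace $E$ by the component containing them. Thus we may assume $E$ connected.

Apply Lemma 1 with $\theta=1$ and $U=\{y:K_y\cap\{t>0\}\ne\varnothing\}$. The resulting set $X$ misses $\overline{K_{y''}}$, and $y''\in E(X)\setminus G$. In particular $X\neq\varnothing$, since $E$ is connected. Take $y'\in G$ and an open set $V\supset G$ whose closure misses $E(X)\setminus G$. Then $\partial V\cap E(X)=\varnothing$.

This last relation survives small displacements of the points of $X$, because the graph is open and $\partial V$ is compact. Every point outside the open convex set $K_{y'}$ is a limit of points outside its closure. We can therefore move $X$ slightly, within $\Omega\cap\{t>-1\}$, so that it also misses $\overline{K_{y'}}$. The set $V\cap E(X)$ is then open and closed in $E(X)$, and it contains $y'$ but not $y''$. ∎

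## 2. THE MINIMAX THEOREM

We shall repeatedly use the following standard fact.

(∗) *Let $Z,E$ be compact, with $Z$ connected. If a closed set $\Gamma\subset Z\times E$ has a non-empty connected fibre over every point of $Z$, then $\Gamma$ and the union of its fibres are connected.*

Indeed, a partition of $\Gamma$ into two closed sets projects onto such a partition of $Z$.

The first half of the next proof is the classical connectedness argument of Wu [13] and Tuy [12], stopped after finitely many steps.

**LEMMA 2.** *Let $(K_y)_{y\in E}$ be a convex system contained in an open convex set $\Omega$, with $\bigcap_yK_y=\varnothing$. Suppose that $E(X)$ is connected whenever $X\subset\Omega$ and $1\le|X|\le k$. Then for closed balls $B_1,\dots,B_j\subset\Omega$, $1\le j\le k$, the set $\{y:B_i\not\subset K_y \text{ for all } i\}$ is connected.*

*Proof.* We first show by induction on $|X|$ that these sets $E(X)$ are non-empty. For $|X|=1$ this is assumed. Otherwise write $X=X_0\cup\{a,b\}$ with $|X_0|=|X|-2$. By (∗), the union of the sets $E(X_0\cup\{x\})$, $x\in[a,b]$, is connected. By convexity it equals $E(X_0\cup\{a\})\cup E(X_0\cup\{b\})$. These two non-empty closed sets must therefore meet, so $E(X)\neq\varnothing$.

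The set in the statement is the union of the sets $E(\{x_1,\dots,x_j\})$ over $(x_1,\dots,x_j)\in B_1\times\dots\times B_j$. It is connected by (∗). ∎

Now let $C\subset R^n$, $n\ge1$, be convex with non-empty interior. Any $n$-dimensional convex set is of this form in its affine hull. Let $D$ be a non-empty compact space, let $F:C\times D\to R$, and put

$$\gamma=\inf_{x\in C}\sup_{y\in D}F(x,y).$$

If $\gamma=-\infty$, the minimax equality is trivial.

**THEOREM 2.** *Suppose that $F$ is upper semicontinuous in $y$, and that there are real numbers $\alpha_j\le\gamma$, $\alpha_j\to\gamma$, such that for each $\alpha=\alpha_j$:*

*1) $C_\alpha(y)$ is convex for every $y\in D$;*

*2) $D_\alpha(X)$ is connected for every $X\subset C$ with $1\le|X|\le2^{n-1}$.*

*Suppose also that one of the following holds:*

*a) $F$ is lower semicontinuous in $x$, all $\alpha_j<\gamma$, and every non-empty set $C_{\alpha_j}(y)$ has an interior point;*

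*b) $F$ is upper semicontinuous in $x$.*

*Then*

$$\inf_{x\in C}\sup_{y\in D}F(x,y)=\sup_{y\in D}\inf_{x\in C}F(x,y). \tag{2.1}$$

*Proof.* Fix $\alpha=\alpha_j$. It suffices to find $y$ with $C_\alpha(y)=\varnothing$. Suppose there is none.

In both cases each $C_\alpha(y)$ then contains an $n$-simplex. By 1) and upper semicontinuity in $y$, the same simplex lies in $C_\alpha(\tilde y)$ for all $\tilde y$ near $y$. Hence there are finitely many $n$-simplices in $C$ such that every $C_\alpha(y)$ contains one of them. Let $\Omega$ be the interior of their convex hull, so that $\overline\Omega\subset C$. Put

$$E=D,\qquad K_y=\Omega\cap\operatorname{int}C_\alpha(y).$$

The same simplex argument shows that $(K_y)$ is a convex system. By convexity,

$$K_y\subset\Omega\cap C_\alpha(y)\subset\overline{K_y}. \tag{2.2}$$

In case a), $F(\cdot,y)\le\alpha<\gamma$ on $\overline{K_y}$, so these closures have no common point. Take $X,y',y''$ from Theorem 1. By (2.2), we have $y',y''\in D_\alpha(X)\subset E(X)$. Thus $D_\alpha(X)$ is disconnected, contrary to 2).

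In case b), $K_y=\Omega\cap C_\alpha(y)$, so $E(X)=D_\alpha(X)$ for $X\subset\Omega$. Also $\bigcap_yK_y=\varnothing$, since $\max_yF(x,y)\ge\gamma\ge\alpha$ for every $x$. Let $\delta>0$ be smaller than the inradii of the chosen simplices. Writing $B(x,\delta)$ for the closed ball, put

$$\Omega'=\{x:B(x,\delta)\subset\Omega\},\qquad K'_y=\{x:B(x,\delta)\subset K_y\}.$$

The sets $K'_y$ form a convex system contained in the open convex set $\Omega'$. Their closures have no common point, since $\overline{K'_y}\subset K_y$. Theorem 1 gives $X\subset\Omega'$ with $1\le|X|\le2^{n-1}$ for which

$$\{y:B(x,\delta)\not\subset K_y\ \text{ for all }x\in X\}$$

is disconnected. This contradicts Lemma 2. ∎

**COROLLARY.** *Let $C,D$ be as above, and let $F$ be convex in $x$ and upper semicontinuous in $y$. If condition 2) holds along a sequence $\alpha_j\le\gamma$ tending to $\gamma$, then (2.1) holds.*

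*Proof.* The finite convex functions $F(\cdot,y)$ and $\max_yF(\cdot,y)$ are continuous on $\operatorname{int}C$ and have the same infima there as on $C$. Apply case b) to $\operatorname{int}C$. ∎

*Remark 1.* Tuy's Theorem 6 in [12] extends the theorems of Sion [10] and Wu [13]. In our setting it yields (2.1) when condition 2) holds for *all* finite $X$, and our alternatives a), b) are modelled on his. The connectedness method was developed further by König [4], Kindler [3], Simons [9], and Greco and Horvath [2]. These works admit more general sets $C$, so Theorem 2 does not contain them. As far as we know, none of them bounds the number of level sets to be intersected.

For $n=1$, Theorem 2 is essentially Ricceri's theorem [5, Theorem 1.1]. His results for convex sets of higher dimension [6] assume instead that $F(x,\cdot)$ has a unique maximum point. Theorem 1 resembles the problem of caging a rigid body by points [8], but our bodies range over an arbitrary convex system.

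Condition 2) is strictly weaker than connectedness for all finite $X$. To see this, take disjoint open balls $B_1,\dots,B_N\subset C$, with $N>2^{n-1}$. Let $D$ consist of $N$ copies of $[0,1]$ glued at $0$ and at $1$. On the $i$-th copy put

$$F(x,y)=-y(1-y)\operatorname{dist}(x,R^n\setminus B_i).$$

Then $\gamma=0$. For $\alpha\le0$, each point of $X$ removes at most a central interval from one arc, so Theorem 2 applies. But $D_\alpha(X)$ is disconnected if $X$ is the set of all $N$ centres and $\alpha\le0$ is close to $0$.

*Remark 2.* The interior condition in a) cannot be omitted, whatever number replaces $2^{n-1}$. Take points $p_1,\dots,p_N$ inside a square $C$, no three collinear, such that no other point lies on three of the segments $[p_i,p_j]$. Let $D$ be the complete graph on $N\ge3$ vertices, viewed as a compact space. Put $P(y)=\{p_i\}$ at the vertex $i$ and $P(y)=[p_i,p_j]$ on the open edge $ij$. Let $F(x,y)=0$ if $x\in P(y)$, and $F(x,y)=1$ otherwise.

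This function is quasiconvex and lower semicontinuous in $x$, and upper semicontinuous in $y$. The two sides of (2.1) are $1$ and $0$. For $0<\alpha\le1$, each point of $X$ removes from $D$ either one vertex with its open edges, or at most two open edges. Any two vertices of $D$ are joined by $N-2$ internally disjoint paths of length two. Hence $D_\alpha(X)$ is connected whenever $2|X|<N-2$.

Nor can convexity be replaced by the connectedness of all intersections of the sets $C_\alpha(y)$, which is the type of condition used in [4]. Replace each $\{p_i\}$ by a small open disc, and each segment by the union of its two discs with a much thinner open convex neighbourhood of the segment. Then $F$ is upper semicontinuous in each variable, and every intersection of distinct sets $P(y)$ is connected. The preceding argument is unchanged.

## 3. LOWER BOUNDS FOR THE NUMBER OF LEVEL SETS

Let $h(n)$ be the least positive integer which can replace $2^{n-1}$ in Theorem 2. In this section $C$ is the closed unit ball of $R^n$ and $S$ is the unit sphere. To prove $h(n)>k$, we construct a compact space $D$ and a continuous function $F$, convex in $x$, such that

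$$\sup_D\inf_CF<0=\gamma,\qquad D_0(X)\text{ is non-empty and connected for }1\le|X|\le k. \tag{3.1}$$

This contradicts case b), with $\alpha_j=0$ and $k$ in place of $2^{n-1}$. Both constructions develop the familiar example $\langle x,y\rangle$, $y\in S$ (compare [7, Remark 1]).

**THEOREM 3.** *For $n\ge2$ we have $h(n)\ge2n-2$. Consequently $h(1)=1$, $h(2)=2$ and $h(3)=4$.*

*Proof.* Let

$$D=\{(y_1,y_2)\in S\times S:\langle y_1,y_2\rangle\ge0\},\qquad F(x,y)=\max\{\langle x,y_1\rangle,\langle x,y_2\rangle\}.$$

Then $\sup_yF(x,y)=|x|$, while $F(-\tfrac12(y_1+y_2),y)\le-\tfrac12$.

A system of at most $n$ non-strict homogeneous linear inequalities has a solution in $S$. With at most $n-1$ inequalities, the solutions in $S$ form a path-connected set, because the convex cone of all solutions is not a line.

Write $X=\{x_1,\dots,x_{2n-3}\}$, allowing repetitions. For an ordered partition $(I,J)$ of the indices, with empty parts allowed, put

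$$Q(I,J)=\{y\in D:\langle x_i,y_1\rangle\ge0\ (i\in I),\ \ \langle x_j,y_2\rangle\ge0\ (j\in J)\}.$$

The union of these sets is $D_0(X)$. One part, say $J$, has at most $n-2$ elements. For fixed $y_1$, the vector $y_2$ is then subject to at most $n-1$ inequalities. So we can move it, staying in $Q(I,J)$, until it also satisfies $\langle x_i,y_2\rangle\ge0$ for any prescribed $i\in I$. This transfers $i$ from the larger part to the smaller one.

By such transfers, every point of $D_0(X)$ is joined to a set $Q(I,J)$ whose parts have sizes $n-1$ and $n-2$. Each set of this kind is non-empty and connected, by (∗) applied to the projection on the vector of the larger part. Any two such partitions are linked by a chain of transfers, and the sets belonging to consecutive partitions intersect. Thus (3.1) holds with $k=2n-3$. ∎

**THEOREM 4.** *For every $n\ge1$,*

$$\exp\big(\sqrt{n-1}/45\big)\le h(n)\le2^{n-1}.$$

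The upper bound is Theorem 2. For the lower bound we use maxima of $k$ linear forms, selected by a function which measures how widely the forms are spread. This function is suggested by chaining along trees in the theory of majorizing measures [11], although no result of that theory is needed. Fix

$$k\ge8,\qquad\lambda=\log k>2,\qquad\eta=\tfrac1{50},\qquad N=n-1\ge2000\lambda^2. \tag{3.2}$$

Let $Y=(y_1,\dots,y_k)\in S^k$. Consider a rooted binary tree with leaves $1,\dots,k$. We identify each node with the set of leaves below it. The letter $v$ denotes one of the $k-1$ inner nodes, and $v',v''$ denote its children. Choose $z\in S$, and for each $v$ a point $p_v\in C$ and a number $\tau_v>0$. Put $u_{iv}=|y_i-p_v|^2/\tau_v$ and

$$V_i=-\langle y_i,z\rangle+\eta k^{-2}\sum_{v\ni i}\tau_ve^{u_{iv}},\qquad V_v=\eta\tau_v\log\big(e^{V_{v'}/(\eta\tau_v)}+e^{V_{v''}/(\eta\tau_v)}\big). \tag{3.3}$$

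Let $\Phi$ be the value at the root.

For a positive probability vector $\mu$ on the leaves, let $M_w$ denote the $\mu$-mean over the leaves $i$ of a node $w$. Put

$$q_v=\frac{\mu(v')}{\mu(v)},\qquad H_v=-q_v\log q_v-(1-q_v)\log(1-q_v),\qquad a_v=k^{-2}M_v[e^{u_{iv}}].$$

By the chain rule for entropy, $\sum_v\mu(v)H_v\le\lambda$. We apply at each node the identity

$$\log(e^a+e^b)=\max_{0<q<1}\{qa+(1-q)b-q\log q-(1-q)\log(1-q)\}$$

and obtain

$$\Phi=\max_\mu\Big\{-\sum_i\mu_i\langle y_i,z\rangle+\eta\sum_v\mu(v)\,\tau_v(H_v+a_v)\Big\}. \tag{3.4}$$

For $0<\delta\le1/\lambda$, let $\Psi_\delta(Y)$ be the minimum of $\Phi$ over all trees and all $z,p_v,\tau_v$ with $\tau_v\ge\delta$. Since $\Phi\ge-1+\eta k^{-2}\max_v\tau_v$, the minimization can be confined to a fixed compact set. So the minimum exists and is continuous in $Y$. Put

$$\Psi=\inf_\delta\Psi_\delta,\qquad\rho(Y)=\max_{z\in S}\min_i\langle y_i,z\rangle .$$

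**LEMMA 3.** *The function $\Psi$ is continuous, and*

$$-\rho\le\Psi\le\Psi_\delta\le-\rho+2\eta. \tag{3.5}$$

*For every map $\pi$ of $\{1,\dots,k\}$ into itself, $\Psi(y_{\pi(1)},\dots,y_{\pi(k)})\le\Psi(Y)$.*

*Proof.* The lower bound follows from $\Phi\ge\max_iV_i$. If all $p_v=0$ and $\tau_v=1/\lambda$, then $a_v=1/k$, so for every $\mu$

$$\sum_v\mu(v)\tau_v(H_v+a_v)\le(\lambda+1)/\lambda\le2. \tag{3.6}$$

This gives the upper bound.

The derivative of $\tau e^{d/\tau}$ in $\tau$ is at most $1$. By (3.4), replacing each $\tau_v$ by $\tau_v+\delta$ raises $\Phi$ by at most $\eta\delta(\lambda+1)$. Hence $\Psi_\delta\to\Psi$ uniformly, and $\Psi$ is continuous.

For the last assertion, start with any data for $Y$. Delete the leaves outside the range of $\pi$, and suppress the nodes left with fewer than two children. By (3.3) this does not increase $\Phi$. Now replace each remaining leaf $j$ by a binary tree with leaves $\pi^{-1}(j)$, taking $p_v=y_j$ at the new inner nodes. As the new numbers $\tau_v$ tend to $0$, the value of this subtree tends to $V_j$. ∎

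Fix vectors $x_1,\dots,x_k\in S\cup\{0\}$, and let

$$\Pi=\{Y\in S^k:\langle x_i,y_i\rangle\ge0,\ i=1,\dots,k\}.$$

**LEMMA 4.** *If $Y$ is a local minimum point of $\Psi_\delta$ on $\Pi$, then $\rho(Y)>4/5$.*

*Proof.* Choose a tree and data realizing $\Psi_\delta(Y)$. For this tree, $\Phi$ has a constrained local minimum in all the variables $Y,z,p_v,\tau_v$. Let $\mu$ be the maximizer in (3.4). With $\mu$ frozen, the expression in braces is a smooth minorant of $\Phi$ touching it at this point, so the two functions have the same gradient there.

I. The function $\tau e^{d/\tau}$ is convex in $(d,\tau)$ and increasing in $d$. Therefore $\tau_v(H_v+a_v)$ is convex in $(p_v,\tau_v)$. The first-order conditions show that the chosen pair minimizes it on $C\times[\delta,\infty)$. Comparison with (3.6) gives

$$\Phi\le-\omega+2\eta,\qquad\text{where }\ \omega=\sum_i\mu_i\langle y_i,z\rangle. \tag{3.7}$$

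Put $b_v=k^{-2}M_v[u_{iv}e^{u_{iv}}]$. The derivative in $\tau_v$ is non-negative, which means that $b_v\le a_v+H_v$. Separating the cases $u_{iv}\le\lambda$ and $u_{iv}>\lambda$ gives $a_v\le1/k+b_v/\lambda$. As $\lambda>2$, $k\ge8$ and $H_v\le\log2$, it follows that

$$a_v\le\frac2k+\frac{2H_v}\lambda\le1,\qquad\sum_v\mu(v)a_v\le4,\qquad\sum_v\mu(v)b_v\le3\lambda. \tag{3.8}$$

Let $m_w=M_w[y_i]$. If $w$ is a child of $v$ and $q=\mu(w)/\mu(v)$, then $qk^{-2}M_w[e^{u_{iv}}]\le a_v\le1$. By Jensen's inequality,

$$|m_w-p_v|^2/\tau_v\le M_w[u_{iv}]\le2\lambda+\log(1/q).$$

Using this for both children, together with $2q_v(1-q_v)\le H_v$, we obtain

$$q_v(1-q_v)\frac{|m_{v'}-m_{v''}|^2}{\tau_v}\le2q_v(1-q_v)\Big(4\lambda+\log\frac1{q_v(1-q_v)}\Big)\le(4\lambda+2)H_v\le5\lambda H_v. \tag{3.9}$$

II. Let $e$ be a unit vector orthogonal to $z$, and let $e_i$ be its orthogonal projection on $\{x_i,y_i\}^\perp$. Keep all $p_v,\tau_v$ fixed and put

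$$z(t)=\frac{z+te}{|z+te|},\qquad y_i(t)=\frac{y_i+te_i}{|y_i+te_i|}.$$

Each of these motions is admissible by itself, for both signs of $t$. Since $\partial\Phi/\partial V_i=\mu_i>0$, the motion of $y_i$ alone has no first-order effect on $V_i$. For the simultaneous motion, the derivatives at $t=0$ are therefore $\dot V_i=-\langle y_i,e\rangle$ and

$$\ddot V_i=(1+|e_i|^2)\langle y_i,z\rangle-2|e_i|^2+\eta k^{-2}\sum_{v\ni i}e^{u_{iv}}\Big(2|e_i|^2\langle p_v,y_i\rangle+\frac{4\langle y_i-p_v,e_i\rangle^2}{\tau_v}\Big).$$

The first two terms add up to at most $2(\langle y_i,z\rangle-1)+3(1-|e_i|^2)$. Differentiating (3.3) gives

$$\dot V_v=q_v\dot V_{v'}+(1-q_v)\dot V_{v''},$$

$$\ddot V_v=q_v\ddot V_{v'}+(1-q_v)\ddot V_{v''}+\frac{q_v(1-q_v)}{\eta\tau_v}(\dot V_{v'}-\dot V_{v''})^2 .$$

Hence

$$0\le\ddot\Phi=\sum_i\mu_i\ddot V_i+\sum_v\mu(v)\frac{q_v(1-q_v)}{\eta\tau_v}\langle m_{v'}-m_{v''},e\rangle^2 .$$

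Now average over the unit sphere of $z^\perp$. For any vector $\xi$, the means of $\langle\xi,e\rangle^2$ and $\langle\xi,e_i\rangle^2$ are at most $|\xi|^2/N$. The mean of $1-|e_i|^2$ is at most $2/N$. By (3.8), (3.9) and (3.2),

$$0\le2(\omega-1)+8\eta+\frac{6+12\eta\lambda+5\lambda^2/\eta}{N}\le2(\omega-1)+0.16+\frac{252}{2000}.$$

Thus $\omega\ge0.857$. By (3.5) and (3.7), $\rho(Y)\ge-\Phi\ge\omega-2\eta>4/5$. ∎

**LEMMA 5.** *The set $\{Y\in\Pi:\Psi(Y)\le-1/4\}$ is non-empty and connected.*

*Proof.* For $w\in S$ let $\Pi_w=\{Y\in\Pi:\langle y_i,w\rangle\ge1/2\text{ for all }i\}$. This is a product of spherically convex sets, so it is connected. It is non-empty if $\langle x_i,w\rangle\ge-\sqrt3/2$ for all $i$. By (3.5), $\Psi_\delta<-1/4$ on $\Pi_w$.

For any $z,z'\in S$ there is a unit vector $e\perp z,z'$ with $|\langle x_i,e\rangle|\le3/5$ for all $i$. Indeed, on the unit sphere of $R^d$ a cap $\{\langle x,\cdot\rangle>3/5\}$ with $|x|\le1$ has normalized measure at most $e^{-9d/50}$ [1, Lemma 2.2], and $2ke^{-9(n-2)/50}<1$ by (3.2). In particular $\Pi_e\neq\varnothing$, so the set in the statement is non-empty.

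Let $Y,Y'\in\Pi$ have $\rho>4/5$, with the maxima attained at $z,z'$. Since $\langle x_i,y_i\rangle\ge0$, we have $\langle x_i,z\rangle\ge-3/5$, and likewise for $z'$. On the quarter circles from $z$ to $e$ and from $e$ to $z'$, every point $w$ therefore satisfies

$$\langle x_i,w\rangle\ge-3\sqrt2/5>-\sqrt3/2.$$

By (∗), the union of the corresponding sets $\Pi_w$ is connected. It contains $Y$ and $Y'$.

Now let $b>-1/4$. Since $\Pi$ is locally connected, each component of $\Pi\cap\{\Psi_\delta<b\}$ is open in $\Pi$. A minimum point of $\Psi_\delta$ on the closure of such a component belongs to the component, so it is a local minimum point on $\Pi$. By Lemma 4 and the preceding paragraph, there is only one component.

Taking the increasing union as $\delta\downarrow0$, we see that $\Pi\cap\{\Psi<b\}$ is connected. As $b\downarrow-1/4$, the closures of these sets form a decreasing family of compact connected sets. Their intersection is connected, and it equals $\Pi\cap\{\Psi\le-1/4\}$. ∎

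*Proof of Theorem 4.* Assume (3.2). Let $D$ be the set of all non-empty compact convex sets $A$ such that $A\subset\operatorname{conv}Y$ for some $Y\in S^k$ with $\Psi(Y)\le-1/4$. By Blaschke's selection theorem and Lemma 3, $D$ is compact in the Hausdorff metric. Put

$$F(x,A)=\max_{a\in A}\langle x,a\rangle .$$

This function is continuous, and convex in $x$. By (3.5), all one-point subsets of $S$ belong to $D$, so $\sup_AF(x,A)=|x|$ and $\gamma=0$. Also $\Psi(Y)\le-1/4$ implies $\rho(Y)\ge1/4$, so $\inf_xF(x,A)\le-1/4$ for every $A\in D$.

Let $X=\{x_1,\dots,x_k\}$, allowing repetitions. Normalizing the non-zero $x_i$ does not change $D_0(X)$. By Lemma 5, $D_0(X)$ contains the non-empty connected set

$$\mathcal A=\{\operatorname{conv}Y:Y\in\Pi,\ \Psi(Y)\le-1/4\}.$$

Take any $A\in D_0(X)$, with $A\subset\operatorname{conv}Y$ and $\Psi(Y)\le-1/4$. For each $i$ choose $\pi(i)$ with $\langle x_i,y_{\pi(i)}\rangle\ge0$. By Lemma 3, the set $A'=\operatorname{conv}\{y_{\pi(1)},\dots,y_{\pi(k)}\}$ belongs to $\mathcal A$. The sets $(1-t)A+tA'$, $0\le t\le1$, lie in $\operatorname{conv}Y$ and form a path in $D_0(X)$ from $A$ to $A'$. Thus (3.1) holds, and $h(n)>k$.

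Finally let $r=\exp(\sqrt{n-1}/45)$. If $r\ge8$, then $k=\lfloor r\rfloor$ satisfies (3.2), so $h(n)\ge k+1>r$. If $r<8$, Theorem 3 gives $h(n)\ge r$: we have $r=1$ for $n=1$, $r<2$ for $2\le n\le4$, and $2n-2\ge8$ for $n\ge5$. ∎

*Remark 3.* The lower bounds do not depend on using the single level $\alpha=\gamma$. In either example $F$ is defined on all of $R^n\times D$, and we may replace it by

$$\tilde F(x,y)=-\operatorname{dist}\big(x,\{u\in R^n:F(u,y)\ge0\}\big).$$

This function is continuous and quasiconvex in $x$, and upper semicontinuous in $y$. Its upper value is again $0$. It still violates (2.1), because $\tilde F\le F$ wherever $F<0$. For $\alpha\le0$, its set $D_\alpha(\{x_1,\dots,x_k\})$ is the union of the former sets $D_0(\{u_1,\dots,u_k\})$ over all $u_i$ with $|u_i-x_i|\le|\alpha|$. This union is connected by (∗). So Theorems 3 and 4 also hold for alternative a), even if connectedness is required at every level.
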